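\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,color,framed,hyperref}
\definecolor{shadecolor}{gray}{0.85}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\odds}{odds}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\vep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The exact mixing threshold for the stochastic cellular automata\\ at every pinning strength}
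\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic cellular automata (SCA) update all spins of an Ising model on a graph $G=(V,E)$ at once, with a pinning parameter $q$ that ties each spin to its previous value. Fukushima-Kimura et al.\ proved logarithmic mixing in a range of inverse temperatures $\beta$ that shrinks to zero as $q$ grows. We determine the exact threshold $\beta_\Delta(q)$ for every $q\ge0$ and every maximum degree $\Delta\ge3$, for couplings of modulus at most 1. We prove that (i) below the threshold the mixing time is $O(e^{\beta q}\log|V|)$ for all graphs, signs of the couplings and external fields, and at the threshold it is polynomial; (ii) above the threshold it is exponential on random regular graphs; and (iii) the order $e^{\beta q}\log|V|$ is optimal. For every $q$, the threshold is strictly larger than that of the Glauber dynamics.
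\end{abstract}

\section{Introduction and main results}

Many combinatorial optimization problems can be encoded in Ising models and then explored by Markov chains. On parallel hardware one would like to update all spins in a single step. Simultaneous updates tend to oscillate, and a common remedy is to penalize each spin for changing its value. This paper asks how such a penalty affects the time to reach equilibrium.

Let $G=(V,E)$ be a finite simple graph with $n=|V|$ vertices. Let $J=[J_{x,y}]$ be a symmetric matrix of couplings that vanish unless $\{x,y\}\in E$, and let $\{h_x\}_{x\in V}$ be external fields. The Hamiltonian and the cavity fields of $\bs\in\Omega=\{\pm1\}^V$ are
\begin{align}
H(\bs)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,\qquad
\tilde h_x(\bs)=\sum_yJ_{x,y}\sigma_y+h_x.
\end{align}
The Glauber dynamics samples the Gibbs distribution $\propto e^{-\beta H}$ one spin at a time. Its worst-case behavior over graphs of maximum degree $\Delta\ge3$ and couplings $|J_{x,y}|\le1$ is well understood. It mixes in $O(n\log n)$ steps when $\beta<\beta^{\rm G}_\Delta\equiv\artanh\frac1{\Delta-1}$ \cite{ms13,ce22}, and it can be exponentially slow when $\beta>\beta^{\rm G}_\Delta$ \cite{gm07}.

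The parallel dynamics we study goes back to \cite{dps12}. We use the name, stochastic cellular automata (SCA), and the normalization of \cite{sca}. Given pinning parameters $q_x\ge0$, let
\begin{align}
\tilde H(\bs,\bt)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\tau_y-\frac12\sum_xh_x(\sigma_x+\tau_x)-\frac12\sum_xq_x\sigma_x\tau_x.
\end{align}
For $\beta>0$, we call the probability measure $\mu\propto e^{-\beta\tilde H}$ on $\Omega^2$ the \emph{two-layer model}. The transition matrix of the SCA is the conditional law of one layer given the other:
\begin{align}\label{eq:P}
P(\bs,\bt)=\prod_{x\in V}\frac{e^{\frac\beta2(\tilde h_x(\bs)+q_x\sigma_x)\tau_x}}{2\cosh(\frac\beta2(\tilde h_x(\bs)+q_x\sigma_x))}.
\end{align}
It is reversible with respect to the one-layer marginal $\pi$ of $\mu$. For $\vep\in(0,1)$, the mixing time $\tmix(\vep)$ is the first $t$ at which $\max_{\bs}\|P^t(\bs,\cdot)-\pi\|_{\rm TV}\le\vep$.

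Fukushima-Kimura, Handa, Kamakura, Kamijima, Kawamura and Sakai \cite[Theorem~2.2]{sca} showed by path coupling that $\tmix(\vep)\le\lceil\log(n/\vep)/\log(1/r)\rceil$ if
\begin{align}\label{eq:old}
r\equiv\max_{x\in V}\bigg(\tanh\frac{\beta q_x}2+\sum_y\tanh\frac{\beta|J_{x,y}|}2\bigg)<1.
\end{align}
At any fixed temperature and for any $J\ne0$, this condition fails once the pinning is strong enough. Strong pinning, however, is what brings $\pi$ close to the Gibbs distribution \cite{dps12}. The annealing theorem of \cite{sca} also requires a lower bound on the pinning.

Since the SCA is an alternating Gibbs sampler for $\mu$, later work on block dynamics applies to it. Entropy factorization follows from spectral independence and a lower bound on marginals \cite{bcc22,gp26}, but the constants deteriorate as the fields or the pinning grow, and spectral independence has to be verified separately. Feng, Guo and Yang \cite{fgy26} treat alternating samplers with positive weights and one-sided fields. The closest work is that of Caputo, Chen and Parisi \cite{ccp25}. Their Theorem~2.6 reaches the tree threshold when all couplings are equal, which corresponds to the unpinned SCA. Their Theorem~2.9 allows strongly coupled components, such as the pairs $(\sigma_x,\tau_x)$, under a spectral smallness condition on the remaining interaction. None of these results locates the threshold when the pinning is positive. In that case every edge of $G$ produces a four-cycle in the two-layer model, so the model is not locally a tree even if $G$ is.

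We now define the threshold. Fix $\Delta\ge3$ and $q\ge0$, and write
\begin{align}\label{eq:par}
d=\Delta-1,\qquad w=\frac\beta2,\qquad a=\tanh w,\qquad k=\frac{\beta q}2.
\end{align}
Let $u$ be the smallest non-negative solution of
\begin{align}\label{eq:u}
u=\tanh\big(k+d\artanh(a^2u)\big),
\end{align}
and set
\begin{align}\label{eq:rho}
\rho=\varrho(u),\qquad\text{where}\quad\varrho(v)=\frac{a(1+v)}{1+a^2v}=\tanh\big(w+\artanh(av)\big).
\end{align}
Then $\tanh\frac\beta2\le\rho<\tanh\beta$. Moreover $\rho$ is strictly increasing in $\beta$, and it is continuous as long as $da^2<1$. Hence $d\rho=1$ has a unique solution $\beta=\beta_\Delta(q)$, and
\begin{align}
\beta^{\rm G}_\Delta<\beta_\Delta(q)\le2\beta^{\rm G}_\Delta.
\end{align}
Consider the class of instances in which
\begin{align}\label{eq:class}
G\text{ has maximum degree at most }\Delta,\qquad|J_{x,y}|\le1,\qquad0\le q_x\le q,
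\end{align}
and the fields are arbitrary. Our results are as follows.
\begin{enumerate}[(i)]
\item If $\beta<\beta_\Delta(q)$, then every instance in this class satisfies
\[
\tmix(\vep)\le\frac{3e^{\beta q}}{(1-d\rho)^{2\Delta/(\Delta-2)}}\log\frac{8n}{\vep^2}.
\]
If $\beta=\beta_\Delta(q)$, the mixing time is at most polynomial in $n$ (Theorem~\ref{thm:main}).
\item If $\beta>\beta_\Delta(q)$, then the mixing time of the ferromagnet with $q_x\equiv q$ on a random $\Delta$-regular graph is exponential in $n$ (Theorem~\ref{thm:slow}).
\item If $q_x\equiv q>0$ and the cavity fields are bounded, then on every graph and at every temperature the mixing time is at least of order $e^{\beta q}\log n$ (Theorem~\ref{thm:lower}).
\end{enumerate}
In particular, for $\beta\le\beta_\Delta^{\rm G}$ no fixed amount of pinning destroys logarithmic mixing. For $\beta<\beta_\Delta^{\rm G}$, its cost is a change of the time scale by the factor $e^{\beta q}$. The upper bound comes from an estimate that holds for arbitrary weighted graphs, and which also covers every instance satisfying \eqref{eq:old} (Corollary~\ref{cor:general}).

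The proof of (i) uses stochastic localization as in \cite{ce22,bd24,ccp25}. We localize only the couplings $J$ and leave the pinning intact, so that the pinning is paid for only once, through a data-processing inequality. The covariance bound that localization needs is obtained in Section~\ref{sec:cov} by comparison with a two-layer ferromagnet on a tree, a model studied in the physics literature by Hu, Izmailian and Oganesyan \cite{hio99}. Sections~\ref{sec:mix} and~\ref{sec:low} contain the upper and lower bounds, and Section~\ref{sec:comp} compares the results with \eqref{eq:old}. The temperature is fixed throughout; we do not address annealing.

\section{Covariance of the two-layer model}\label{sec:cov}

In this section we bound the covariance matrix of the two-layer model up to $\beta_\Delta(q)$, uniformly in the fields. We begin with notation.

Let $U$ be a finite set, $K$ a symmetric $U\times U$ matrix with zero diagonal, and $g\in\R^U$. We write $\mu_{K,g}$ for the probability measure on $\{\pm1\}^U$ proportional to $\exp(\frac12z\cdot Kz+g\cdot z)$, and $\av{\cdot}_{K,g}$ and $\Cov_{K,g}$ for its expectation and covariance. In $|K|$ and $|b|$, absolute values are taken entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $e_i$ is a coordinate vector, and $\odds(p)=p/(1-p)$.

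For $z=(\bs,\bt)$ and $s\in[0,1]$, define $K_s$ and $\chi(s)$ by
\begin{align}\label{eq:chi}
\frac12z\cdot K_sz=\frac{s\beta}2\sum_{x,y}J_{x,y}\sigma_x\tau_y+\frac\beta2\sum_xq_x\sigma_x\tau_x,\qquad
\chi(s)=\sup_{g\in\R^{2n}}\|\Cov_{K_s,g}(z)\|.
\end{align}
Note that $s$ does not multiply the pinning. We will use the classical Griffiths and GHS inequalities \cite{fv17,ghs70} in the following form.

\begin{shaded}
\begin{prp}\label{prp:ghs}
Let $K$ and $b$ have non-negative entries. The expectation under $\mu_{K,b}$ of any product of spins is non-negative, and non-decreasing in each entry of $K$ and $b$ (Griffiths). Moreover, $\partial_{b_i}\partial_{b_j}\av{z_o}_{K,b}\le0$ for all $o,i,j\in U$ (GHS).
\end{prp}
\end{shaded}

We need two auxiliary comparison lemmas. The first is a version, with signed couplings, of an inequality of Ding, Song and Sun \cite{dss23}. The second compares a ferromagnet with a cover; related inequalities are obtained with random currents in \cite{lps24,w26}. We claim no priority for these lemmas, and prove them for completeness.

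Both proofs use the scheme of \cite{dss23}: induction on $|U|$ and, for fixed $U$, on the number of non-zero entries of a field $b$, the case $b=0$ being trivial. The induction step rests on the following decomposition. Suppose that $K,b\ge0$ and $b_v=c>0$, and let $b'=b-ce_v$. Since $e^{cz_v}\propto1+(e^{2c}-1)\mathbf 1_{\{z_v=1\}}$, we have
\begin{align}\label{eq:dec}
\av{z_o}_{K,b}=\bar\alpha M_1+(1-\bar\alpha)M_0,\qquad M_0\equiv\av{z_o}_{K,b'}\le M_1\equiv\av{z_o\mid z_v=1}_{K,b'},
\end{align}
where
\begin{align}\label{eq:alpha}
\bar\alpha=(1-e^{-2c})\,\mu_{K,b}(z_v=1),\qquad\odds(\bar\alpha)=(e^{2c}-1)\,\mu_{K,b'}(z_v=1).
\end{align}

\begin{shaded}
\begin{lmm}\label{lmm:sign}
For all real $K,g,b$ and all $o\in U$,
\begin{align}\label{eq:sign}
\big|\av{z_o}_{K,g+b}-\av{z_o}_{K,g-b}\big|\le2\av{z_o}_{|K|,|b|}.
\end{align}
Consequently, $\|\Cov_{K,g}(z)\|\le\max_o\sum_j\av{z_oz_j}_{|K|,0}$.
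\end{lmm}
\end{shaded}

\begin{proof}
Choose $v$ with $b_v\ne0$. After replacing $z_v$ by $-z_v$ if necessary, we have $b_v=c>0$. Let $b'=b-ce_v$, and define $\bar\alpha,M_0,M_1$ as above for the ferromagnet $(|K|,|b|)$. Put
\[
\mu^\pm=\mu_{K,g\pm b},\qquad\nu_\zeta^\pm=\mu_{K,g+\zeta e_v\pm b'},\qquad p_\pm=\mu^\pm(z_v=\pm1),\qquad\bar p=\mu_{|K|,|b|}(z_v=1).
\]
The measure $\nu^\pm_\zeta$ arises from $\mu^\pm$ by multiplying the weights on $\{z_v=\pm1\}$ by $e^{\pm2\zeta-2c}$ and normalizing.

First take $\zeta$ such that $\nu_\zeta^+(z_v=1)=\nu_\zeta^-(z_v=-1)\equiv p_0$. The induction hypothesis for $b'$, applied at the site $v$, gives $p_0\le\mu_{|K|,|b'|}(z_v=1)$. Since $\sqrt{(1-p_+)(1-p_-)}\le1-\sqrt{p_+p_-}$, it follows that
\[
\odds(\sqrt{p_+p_-})\le\sqrt{\odds(p_+)\odds(p_-)}=e^{2c}\odds(p_0)\le\odds(\bar p).
\]
Thus $\sqrt{p_+p_-}\le\bar p$.

Next let $\alpha\in(0,p_+\wedge p_-)$ solve $(1-\alpha/p_+)(1-\alpha/p_-)=e^{-4c}$, and choose a new $\zeta$ with $e^{\pm2\zeta-2c}=1-\alpha/p_\pm$. Then
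\begin{align}\label{eq:mixt}
\mu^\pm=\alpha\,\mu^\pm(\,\cdot\mid z_v=\pm1)+(1-\alpha)\,\nu_\zeta^\pm.
\end{align}
By the AM--GM inequality, $e^{-2c}\le1-\alpha/\sqrt{p_+p_-}$. Hence $\alpha\le(1-e^{-2c})\bar p=\bar\alpha$.

By induction, the means of $z_o$ under $\nu_\zeta^\pm$ differ by at most $2M_0$. The two conditional measures in \eqref{eq:mixt} are Ising measures on $U\setminus\{v\}$ with fields $g\pm(b+K_{v,\cdot})$. By induction and the Griffiths inequality, their means of $z_o$ differ by at most $2M_1$; this is also true for $o=v$, where $M_1=1$. So the left side of \eqref{eq:sign} is at most $2\alpha M_1+2(1-\alpha)M_0$, and \eqref{eq:dec} completes the induction.

Taking $b=\vep e_j$ and $\vep\downarrow0$ gives $|\Cov_{K,g}(z_o,z_j)|\le\av{z_oz_j}_{|K|,0}$. The norm of a symmetric matrix is at most its largest absolute row sum, which proves the last claim.
\end{proof}

For $K\ge0$, call $i$ and $j$ neighbors if $K_{i,j}>0$. A \emph{cover} of $(U,K)$ is a countable set $\tilde U$ with non-negative symmetric couplings, together with a surjection $\phi:\tilde U\to U$ that maps the neighbors of each $i$ bijectively onto those of $\phi(i)$ and preserves their couplings. For finite $\Lambda\subset\tilde U$, let $\av{\cdot}_b^\Lambda$ be the expectation in the Ising model on $\Lambda$ with free boundary and field $b\circ\phi$. The limits below are increasing, by the Griffiths inequality.

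\begin{shaded}
\begin{lmm}\label{lmm:cover}
Let $K,b\ge0$, and let $\phi(\tilde o)=o$ in a cover of $(U,K)$. Then
\begin{align}\label{eq:cover}
\av{z_o}_{K,b}\le\lim_{\Lambda\uparrow\tilde U}\av{z_{\tilde o}}_b^\Lambda,\qquad
\sum_{j\in U}\av{z_oz_j}_{K,0}\le\lim_{\Lambda\uparrow\tilde U}\sum_{j\in\Lambda}\av{z_{\tilde o}z_j}_0^\Lambda.
\end{align}
\end{lmm}
\end{shaded}

\begin{proof}
We prove the first inequality by induction, in the notation of \eqref{eq:dec}. Take a finite set $F=\{i_1,\dots,i_l\}\subset\phi^{-1}(v)$ and a finite $\Lambda\supset F\cup\{\tilde o\}$. Let $\nu$ be the measure on $\Lambda$ with field $b'\circ\phi$. For $S\subset F$, let $m(S)$ be the mean of $z_{\tilde o}$ under $\nu(\,\cdot\mid z_S\equiv1)$. Keeping the field $c$ on $F$, dropping it on the rest of $\phi^{-1}(v)$, and expanding as in \eqref{eq:dec}, we get
\[
\av{z_{\tilde o}}^\Lambda_b\ge\mE[m(\cS)],\qquad\text{where}\quad\mP(\cS=S)\propto(e^{2c}-1)^{|S|}\,\nu(z_S\equiv1).
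\]
By the Griffiths inequality, the conditional odds of $\{i\in\cS\}$ given $\cS\setminus\{i\}$ are at least
\[
\odds(\alpha_\Lambda)\equiv(e^{2c}-1)\min_{j\in F}\nu(z_j=1).
\]
Hence $\mP(i\in\cS)\ge\alpha_\Lambda$ for every $i\in F$. Sending fields to $+\infty$ in Proposition~\ref{prp:ghs} shows that $m$ is increasing and submodular. Therefore
\[
m(S)-m(\varnothing)\ge\sum_{j:\,i_j\in S}\big(m(\{i_1,\dots,i_j\})-m(\{i_1,\dots,i_{j-1}\})\big),
\]
with non-negative summands. Averaging over $\cS$ yields
\[
\av{z_{\tilde o}}_b^\Lambda\ge\alpha_\Lambda m(F)+(1-\alpha_\Lambda)m(\varnothing).
\]

Let $\Lambda\uparrow\tilde U$. By the induction hypothesis for $b'$ and \eqref{eq:alpha}, we have $\lim\alpha_\Lambda\ge\bar\alpha$ and $\lim m(\varnothing)\ge M_0$. Then let $F\uparrow\phi^{-1}(v)$. If $o=v$, then $m(F)=1=M_1$ eventually. If $o\ne v$, note that $\tilde U\setminus\phi^{-1}(v)$ covers $U\setminus\{v\}$, and that fixing the spins on $\phi^{-1}(v)$ to 1 adds the field $K_{v,\cdot}\circ\phi$. The Griffiths inequality and the induction hypothesis for $U\setminus\{v\}$ then give $\lim_F\lim_\Lambda m(F)\ge M_1$. By \eqref{eq:dec}, this completes the induction.

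For the second inequality take $b\equiv\vep$. The GHS inequality gives $\av{z_{\tilde o}}_b^\Lambda\le\vep\sum_{j\in\Lambda}\av{z_{\tilde o}z_j}^\Lambda_0$. Divide the first inequality by $\vep$ and let $\vep\downarrow0$.
\end{proof}

We now regard the two spins at a vertex as one variable $\xi=(\sigma,\tau)\in\{\pm1\}^2$, and write $S=\sigma+\tau$. A ferromagnetic edge carries the weight
\[
B(\xi,\xi')=e^{w(\sigma\tau'+\tau\sigma')}\propto(1+a\sigma\tau')(1+a\tau\sigma').
\]
As a matrix, $B$ acts by
\begin{align}\label{eq:B}
\psi&=1+b_+(\sigma+\tau)+b_-(\sigma-\tau)+v\sigma\tau\nonumber\\
\Longrightarrow\quad\frac{B\psi}{4\cosh^2w}&=1+ab_+(\sigma+\tau)-ab_-(\sigma-\tau)+a^2v\sigma\tau.
\end{align}
Suppose that the law of $\xi'$ given $\xi$ is proportional to $B(\xi,\xi')(1+v\sigma'\tau')$. Since $S\sigma\tau=S$, formula \eqref{eq:B} gives
\begin{align}\label{eq:cond}
\mE[S'\mid\xi]=\frac{a(1+v)S}{1+a^2v\sigma\tau}=\varrho(v)S.
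\end{align}
So the sum of the two layers propagates linearly along a tree. This is the origin of $\rho$, and it leads to the main estimate of this section.

\begin{shaded}
\begin{prp}\label{prp:int}
Assume \eqref{eq:class} and $d\rho\le1$. Then, with $p=2\Delta/(\Delta-2)$,
\begin{align}\label{eq:Cstar}
\exp\bigg(\beta\|J\|\int_0^1\chi(s)\,{\rm d}s\bigg)\le C_*\equiv\min\big\{(1-d\rho)^{-p},\,e^8n^p\big\}.
\end{align}
\end{prp}
\end{shaded}

\begin{proof}
In this proof $k$ is fixed, while $w=s\beta/2$ varies over $[0,\beta/2]$. We regard $a$ and $u$ as functions of $w$, and write $\rho_w$ for the corresponding value of \eqref{eq:rho}. Thus $\rho=\rho_{\beta/2}$ and $a\le\rho\le1/d$.

We first bound the derivative of $\rho_w$. Since $da^2<1$, the map $v\mapsto\artanh v-d\artanh(a^2v)$ has a positive derivative, so $u$ is smooth in $w$. Differentiating \eqref{eq:u} gives
\[
u'\bigg(\frac1{1-u^2}-\frac{da^2}{1-a^4u^2}\bigg)=\frac{2da(1-a^2)u}{1-a^4u^2}.
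\]
As $d(1-a^2)\ge1$, we obtain $u'\ge2au(1-u^2)$. By \eqref{eq:rho},
\begin{align}\label{eq:der}
\frac{\rho_w'}{1-\rho_w^2}=1+\frac{(1-a^2)u+au'}{1-a^2u^2}\ge1+\frac{u(1+a^2-2a^2u^2)}{1-a^2u^2}\ge1+\bar u,
\end{align}
where $\bar u=u(1+a^2)/(1+a^2u^2)$. After clearing denominators, the last step reads $2a^4u^3(1-u^2)\ge0$. In particular, $\rho_w$ is strictly increasing, and $d\rho_w<1$ for $w<\beta/2$.

Next consider a finite tree with degrees at most $\Delta$ and root $o$. On it, take the zero-field two-layer ferromagnet with edge weights $B$ and vertex weights $e^{k\sigma\tau}$. By \eqref{eq:B}, in the model restricted to the subtree rooted at $y$, the law of $\xi_y$ is proportional to $1+u_y\sigma\tau$, where
\[
u_y=\tanh\Big(k+\sum_{y'\text{ child of }y}\artanh(a^2u_{y'})\Big).
\]
Induction from the leaves gives $0\le u_y\le u$ for $y\ne o$. At the root,
\[
\av{\sigma_o\tau_o}=u_o\le\tanh\big(\artanh u+\artanh(a^2u)\big)=\bar u.
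\]
If $y$ is at distance $j$ from $o$, applying \eqref{eq:cond} along the path gives $\av{S_oS_y}\le\rho_w^j\av{S_o^2}\le2(1+\bar u)\rho_w^j$. Exchanging the layers is a symmetry, so
\[
\sum_y\av{\sigma_oS_y}=\sum_y\av{\tau_oS_y}\le(1+\bar u)\Big(1+\sum_{j\ge1}\Delta d^{j-1}\rho_w^j\Big)=(1+\bar u)\frac{1+\rho_w}{1-d\rho_w}.
\]

The same quantity bounds $\chi(s)$. To see this, apply Lemma~\ref{lmm:sign}, raise the couplings in $|K_s|$ to $w$ and $k$ by the Griffiths inequality, and apply Lemma~\ref{lmm:cover} to the two-layer model over the universal covering tree of each component of $G$. Together with \eqref{eq:der}, this gives
\[
\chi(2w/\beta)\le\frac{\rho_w'}{(1-\rho_w)(1-d\rho_w)}\qquad(w<\beta/2).
\]
Since $\|J\|\le\Delta$ and $\rho_0=0$, for every $w_0\le\beta/2$ we get
\[
\beta\|J\|\int_0^{2w_0/\beta}\chi(s)\,{\rm d}s\le\frac{2\Delta}{d-1}\log\frac{1-\rho_{w_0}}{1-d\rho_{w_0}}\le p\log\frac1{1-d\rho_{w_0}}.
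\]
The choice $w_0=\beta/2$ proves the first bound in \eqref{eq:Cstar}, and also the second if $1-d\rho\ge1/n$. Otherwise choose $w_0$ with $1-d\rho_{w_0}=1/n$. By \eqref{eq:der}, $\rho_w'\ge3/4$, so $\beta/2-w_0\le4/(3dn)$. Using the trivial bound $\chi\le2n$, the rest of the integral contributes at most $2\Delta\cdot2n\cdot4/(3dn)\le8$.
\end{proof}

\section{Mixing time for the SCA}\label{sec:mix}

In this section we turn the covariance bound into a contraction of relative entropy in one step of the SCA. We write $D(\nu\|\lambda)=\sum\nu\log(\nu/\lambda)$, $\varphi(x)=x\log x$ and $\Ent_\lambda f=\lambda(\varphi(f))-\varphi(\lambda(f))$. Throughout, $0\le q_x\le q$ and $\theta=\tanh(\beta q/2)$.

The case of independent vertices is a strong data-processing inequality of the type introduced by Ahlswede and G\'acs \cite{ag76}. We include a proof, since we need the explicit constant.

\begin{shaded}
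\begin{prp}\label{prp:sdpi}
Let $T=\bigotimes_xT_x$, where $T_x(\sigma,\tau)\propto e^{(\beta q_x\sigma/2+g_x)\tau}$ are transition matrices on $\{\pm1\}$. Let $\lambda=\bigotimes_x\lambda_x$ have full support. Then $D(\nu T\|\lambda T)\le\theta^2D(\nu\|\lambda)$ for every probability measure $\nu$ on $\Omega$.
\end{prp}
\end{shaded}

\begin{proof}
Consider a single vertex $x$. Let $p_\pm=T_x(\pm1,1)$ and $r_\pm=\sqrt{p_\pm(1-p_\mp)}$. Then $r_+/r_-=e^{\beta q_x}$ and $r_++r_-\le1$, so
\[
0\le p_+-p_-=r_+^2-r_-^2\le\theta(r_++r_-).
\]
For $y\in(0,1)$, put $\bar y=yp_++(1-y)p_-$. The Cauchy--Schwarz inequality gives $\bar y(1-\bar y)\ge y(1-y)(r_++r_-)^2$. Hence
\[
\frac{(p_+-p_-)^2}{\bar y(1-\bar y)}\le\frac{\theta^2}{y(1-y)}.
\]
These are the second derivatives of the two sides of the claimed inequality with respect to $y=\nu(1)$. Both sides and their first derivatives vanish at $y=\lambda_x(1)$. This proves the claim for one vertex.

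In general, order $V$, and draw $\bs$ from $\nu$ and $\bt$ from $T(\bs,\cdot)$. Writing $\mathcal L$ for a conditional law, the chain rule gives
\begin{align*}
D(\nu T\|\lambda T)&=\sum_x\mE D\big(\mathcal L(\tau_x|\tau_{<x})\,\|\,\lambda_xT_x\big)\le\theta^2\sum_x\mE D\big(\mathcal L(\sigma_x|\tau_{<x})\,\|\,\lambda_x\big)\\
&\le\theta^2\sum_x\mE D\big(\mathcal L(\sigma_x|\sigma_{<x})\,\|\,\lambda_x\big)=\theta^2D(\nu\|\lambda).
\end{align*}
The second inequality holds by convexity, because $\sigma_x$ and $\tau_{<x}$ are independent given $\sigma_{<x}$.
\end{proof}

We can now state the upper bound.

\begin{shaded}
\begin{thm}\label{thm:main}
For any graph, couplings, fields and temperature, let
\begin{align}\label{eq:kappa}
\kappa=\frac1{\cosh^2(\beta q/2)}\exp\bigg(-\beta\|J\|\int_0^1\chi(s)\,{\rm d}s\bigg),\qquad R=\beta\max_x\sum_y|J_{x,y}|.
\end{align}
Then $D(\nu P\|\pi)\le(1-\kappa)D(\nu\|\pi)$ for every $\nu$, and
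\begin{align}\label{eq:general}
\tmix(\vep)\le\lceil e^{\beta q}\rceil+\bigg\lceil\frac1\kappa\log\frac{(3R+5)n}{2\vep^2}\bigg\rceil.
\end{align}
In particular, if \eqref{eq:class} holds and $\beta\le\beta_\Delta(q)$, then, with $p=2\Delta/(\Delta-2)\le6$,
\begin{align}\label{eq:main}
\tmix(\vep)\le3\min\big\{(1-d\rho)^{-p},\,e^8n^p\big\}\,e^{\beta q}\log\frac{8n}{\vep^2}.
\end{align}
\end{thm}
\end{shaded}

\begin{proof}
\emph{Step 1: removing the couplings.} Let $f=\nu/\pi$, viewed as a function of $z=(\bs,\bt)$ that depends only on $\bs$. By continuity we may assume $f>0$. Set
\begin{align}\label{eq:A}
A=\frac\beta2\begin{pmatrix}\|J\|I&J\\J&\|J\|I\end{pmatrix}.
\end{align}
This matrix is positive semidefinite with $\|A\|=\beta\|J\|$, and $\frac12z\cdot Az-\frac\beta2\bs\cdot J\bt$ is constant on $\Omega^2$.

Draw $z$ from $\mu$ and observe $Y_s=sA^{1/2}z+W_s$ for $s\in[0,1]$, where $W$ is an independent standard Brownian motion in $\R^{2n}$. The conditional law of $z$ given the observations up to time $s$ is
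\[
\mu_s(z)\propto\mu(z)\exp\Big(Y_s\cdot A^{1/2}z-\frac s2z\cdot Az\Big).
\]
Thus $\mu_s=\mu_{K_{1-s},g}$ for a random field $g$. By It\^o's formula,
\[
{\rm d}\mu_s(f)=A^{1/2}\Cov_{\mu_s}(z,f)\cdot{\rm d}\tilde W_s,
\]
where $\tilde W_s=Y_s-\int_0^sA^{1/2}\av{z}_{\mu_{s'}}{\rm d}s'$ is the innovation Brownian motion. Hence $F(s)=\mE[\Ent_{\mu_s}f]=\mu(\varphi(f))-\mE[\varphi(\mu_s(f))]$ satisfies
\begin{align}\label{eq:Fprime}
F'(s)=-\mE\bigg[\frac{\|A^{1/2}\Cov_{\mu_s}(z,f)\|^2}{2\mu_s(f)}\bigg].
\end{align}
By \eqref{eq:chi}, the Hessian of $b\mapsto\log\mu_s(e^{b\cdot z})$ is at most $\chi(1-s)I$ everywhere. The variational formula for entropy therefore gives, for all $b\in\R^{2n}$,
\[
b\cdot\Cov_{\mu_s}(z,f)\le\Ent_{\mu_s}f+\tfrac12\mu_s(f)\chi(1-s)\|b\|^2.
\]
Optimizing over $b$ yields $\|\Cov_{\mu_s}(z,f)\|^2\le2\chi(1-s)\mu_s(f)\Ent_{\mu_s}f$. By \eqref{eq:Fprime}, $F'(s)\ge-\beta\|J\|\chi(1-s)F(s)$. Since $F(0)=D(\nu\|\pi)$, we conclude that
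\begin{align}\label{eq:F1}
(1-\theta^2)F(1)\ge\kappa D(\nu\|\pi).
\end{align}

\emph{Step 2: contraction.} By reversibility, the density of $\nu P$ with respect to $\pi$ is $\mu(f\mid\bt)$. The random variable $\mu_1(f\mid\bt)$ is the conditional expectation of $f$ given both $\bt$ and the observations. So, by Jensen's inequality,
\begin{align*}
D(\nu\|\pi)-D(\nu P\|\pi)&=\mE\big[\varphi(f)-\varphi(\mu(f\mid\bt))\big]\ge\mE\big[\varphi(f)-\varphi(\mu_1(f\mid\bt))\big]\\
&=\mE\big[\Ent_{\mu_1}f-\Ent_{\mu_1}\mu_1(f\mid\bt)\big].
\end{align*}
Under $\mu_1$ the pairs $(\sigma_x,\tau_x)$ are independent, and the law of $\bt$ given $\bs$ has the form in Proposition~\ref{prp:sdpi}. The last expression is therefore at least $(1-\theta^2)F(1)$. With \eqref{eq:F1}, this proves the contraction.

\emph{Step 3: the initial entropy.} A bound through $\min\pi$ would depend on the fields, so we first run the chain for $t_0=\lceil e^{\beta q}\rceil$ steps. By changing the signs of spins, assume that $\ell_x\equiv\beta h_x\ge0$ for all $x$. Let $m_x(t)$ be the probability that the spin at $x$ is $-1$ at time $t$, for a given initial state $\bs$. By \eqref{eq:P},
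\[
m_x(t+1)\le(1-\alpha_+)m_x(t)+\alpha_-,\qquad\alpha_+=\frac1{1+e^{\beta q_x+R-\ell_x}},\quad\alpha_-=e^{R-\beta q_x-\ell_x}.
\]
If $\ell_x\ge R$, then
\[
m_x(t_0)\le(1+e^{\ell_x-R-\beta q_x})^{-t_0}+\frac{\alpha_-}{\alpha_+}\le3e^{R-\ell_x},
\]
where we used $(1+y)^{-t_0}\le1/(t_0y)$. It follows that $\ell_xm_x(t_0)\le R+2$, and this is trivially true for $\ell_x<R$ as well.

Let $\pi^0=\bigotimes_x\pi_x^0$ be the equilibrium for $J=0$. The ratio
\[
\frac{\pi^0_x(1)}{\pi^0_x(-1)}=e^{\ell_x}\frac{\cosh((\ell_x+\beta q_x)/2)}{\cosh((\ell_x-\beta q_x)/2)}
\]
lies in $[1,e^{2\ell_x}]$. Also $\pi\ge e^{-Rn}\pi^0$, because $|\frac\beta2\bs\cdot J\bt|\le Rn/2$. Hence
\[
D(P^{t_0}(\bs,\cdot)\|\pi)\le-\sum_{\bt}P^{t_0}(\bs,\bt)\log\pi(\bt)\le n(R+\log2)+2\sum_x\ell_xm_x(t_0)\le(3R+5)n.
\]
Step 2 and Pinsker's inequality now give \eqref{eq:general}.

Finally, suppose that \eqref{eq:class} holds and $d\rho\le1$. Then $R\le2\Delta\artanh(1/d)\le3\log3$, so $3R+5\le16$. Proposition~\ref{prp:int} gives $1/\kappa\le C_*e^{\beta q}$, and \eqref{eq:main} follows.
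\end{proof}

\begin{rmk}
\begin{enumerate}[(i)]
\item If $\beta<\beta_\Delta^{\rm G}$, then $1-d\rho\ge1-d\tanh\beta$ for all $q$. So $q$ may grow with $n$ in \eqref{eq:main}, as it does in \cite{dps12}, where the SCA is used to approximate the Gibbs distribution in total variation.
\item The truncation used at $\beta=\beta_\Delta(q)$ is borrowed from \cite{ccyz25}. We do not claim that the resulting power of $n$ is optimal. For equal couplings and no pinning, a smaller power is given by \cite[Theorem~2.7]{ccp25}.
\end{enumerate}
\end{rmk}

\section{Lower bounds for the SCA}\label{sec:low}

In this section we show that neither the threshold nor the time scale in Theorem~\ref{thm:main} can be improved. For the threshold we exhibit a bottleneck at zero magnetization, as is done for the Glauber dynamics in \cite{gm07}. The required lower bound on the partition function comes from the following special case of a theorem of Ruozzi \cite{r12}.

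\begin{shaded}
\begin{prp}\label{prp:ruozzi}
Let $Z$ be the partition function of a finite ferromagnetic Ising model. The partition function of any cover in which each site has exactly $m$ preimages is at most $Z^m$.
\end{prp}
\end{shaded}

\begin{shaded}
\begin{thm}\label{thm:slow}
Fix $\Delta\ge3$, $q\ge0$ and $\beta>\beta_\Delta(q)$. Let $G$ be a uniformly random simple $\Delta$-regular graph on $n$ vertices, with $J_{x,y}=1$ on edges, $h_x\equiv0$ and $q_x\equiv q$. There is a $c>0$ such that $\tmix(1/4)\ge e^{cn}$ with probability tending to 1 as $n\to\infty$ with $\Delta n$ even.
\end{thm}
\end{shaded}

\begin{proof}
We use the parameters \eqref{eq:par}. The partition function of the two-layer model is
\[
Z(G)=\sum_{\{\xi_x\}}\prod_xe^{k\sigma_x\tau_x}\prod_{\{x,y\}\in E}B(\xi_x,\xi_y).
\]
For a symmetric probability distribution $\gamma$ of a pair $(\xi,\xi')$, with marginal $\nu$, define
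\begin{align}\label{eq:Phi}
\Phi(\gamma)=\frac\Delta2\big(\cH(\gamma)+\mE_\gamma[\log B]\big)-d\,\cH(\nu)+k\,\mE_\nu[\sigma\tau],
\end{align}
where $\cH$ is the Shannon entropy. Let $\Phi^*=\max\Phi$.

\emph{Step 1: every maximizer satisfies $\mE_\nu[\sigma]\,\mE_\nu[\tau]>0$.} A maximizer $\gamma$ has full support. Otherwise there is a pair with $\gamma(\xi,\xi')=0$ and $\nu(\xi')>0$. Mixing in mass $\vep$, split equally between $(\xi,\xi')$ and $(\xi',\xi)$, raises $\cH(\gamma)$ by $\vep\log\frac1\vep+O(\vep)$. It raises $\cH(\nu)$ by at most $\frac\vep2\log\frac1\vep+O(\vep)$. As $\Delta>d$, this increases $\Phi$ for small $\vep$.

The Lagrange conditions thus give $\gamma(\xi,\xi')\propto\psi(\xi)B(\xi,\xi')\psi(\xi')$ with $\psi^\Delta\propto\nu^de^{k\sigma\tau}$. The diagonal of $\gamma$ determines $\psi>0$ up to a constant. Since $\nu\propto\psi\cdot B\psi$, we obtain
\begin{align}\label{eq:BP}
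\psi\propto e^{k\sigma\tau}(B\psi)^d.
\end{align}
Normalize and expand $\psi$ as in \eqref{eq:B}. By \eqref{eq:BP}, the functions $\psi$ and $B\psi$ order the states $(1,-1)$ and $(-1,1)$ in the same way. By \eqref{eq:B}, they order them in opposite ways unless $b_-=0$. Hence $b_-=0$. If $b_+\ne0$, then $\mE_\nu[\sigma]=\mE_\nu[\tau]=\nu(1,1)-\nu(-1,-1)\ne0$, as claimed.

It remains to exclude maximizers $\gamma_v$ with $\psi=1+v\sigma\tau$. Reversing $\sigma$ and $\tau'$ maps $\gamma_v$ to $\gamma_{-v}$. This map preserves $B$ and both entropies, and it reverses $\mE_\nu[\sigma\tau]=v(1+a^2)/(1+a^2v^2)$. So if $v<0$, then $\gamma_{-v}$ is also a maximizer, and we may assume $v\ge0$. By \eqref{eq:BP}, $v$ solves \eqref{eq:u}. Hence $v\ge u$ and $d\varrho(v)\ge d\rho>1$.

Now perturb $\gamma_v$ to $(1+\vep(S+S'))\gamma_v$, which is a probability distribution for small $\vep$ because $\mE_\nu[S]=0$. By \eqref{eq:cond}, its marginal is $(1+\vep(1+\varrho(v))S)\nu$, and $\mE_{\gamma_v}[(S+S')^2]=2(1+\varrho(v))\mE_\nu[S^2]$. The second derivative of $\Phi$ at $\vep=0$ is therefore
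\[
\big(-\Delta(1+\varrho(v))+d(1+\varrho(v))^2\big)\mE_\nu[S^2]=(1+\varrho(v))(d\varrho(v)-1)\,\mE_\nu[S^2]>0.
\]
This contradicts maximality and completes Step 1. By compactness, there is a $c>0$ such that $\Phi\le\Phi^*-4c$ whenever $\mE_\nu[\sigma]\mE_\nu[\tau]\le0$.

\emph{Step 2: $Z(G)\ge e^{n\Phi^*}$ for every $\Delta$-regular $G$.} Replace each vertex of $G$ by $m$ copies, and each edge by an independent uniform perfect matching between the copies of its endpoints. The two-layer model on the resulting graph $G_m$ is an $m$-fold cover of that on $G$. Let $\gamma$ be rational, and let $m\to\infty$ with $m\gamma$ integral. There are $e^{mn\cH(\nu)+o(m)}$ configurations in which the copies of every vertex have empirical law $\nu$. For each of them, a given matching has empirical law $\gamma$ with probability $e^{m(\cH(\gamma)-2\cH(\nu))+o(m)}$. Proposition~\ref{prp:ruozzi} gives
\[
Z(G)^m\ge\mE[Z(G_m)]\ge e^{mn\Phi(\gamma)+o(m)},
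\]
and the claim follows by the continuity of $\Phi$.

\emph{Step 3: the bottleneck.} Let $M(\bs)=\sum_x\sigma_x$, and let $Z_0(G)$ be the part of $Z(G)$ coming from $\{M(\bs)M(\bt)\le0\}$. In the configuration model, fix a configuration with empirical law $\nu$. By Stirling's formula, its empirical law over the directed edges equals a given admissible $\gamma$ with probability $e^{\Delta n(\cH(\gamma)/2-\cH(\nu))+O(\log n)}$. There are at most $e^{n\cH(\nu)}$ such configurations and polynomially many $\gamma$. By Step 1,
\[
\mE[Z_0(G)]\le e^{n(\Phi^*-4c)+O(\log n)}.
\]
The configuration model is simple with probability bounded away from zero, and it is then uniform \cite{b80}. So the same bound holds for our $G$. By Markov's inequality and Step 2, with probability tending to 1,
\[
\mu\big(M(\bs)M(\bt)\le0\big)\le e^{-2cn}.
\]
On this event, spin-flip symmetry shows that $\Omega_+=\{M>0\}$ has $\pi(\Omega_+)\in[\frac14,\frac12]$ for large $n$. Since $\mu(\bs,\bt)=\pi(\bs)P(\bs,\bt)$, the stationary flow out of $\Omega_+$ is at most $e^{-2cn}$. The bottleneck bound \cite[Theorem~7.4]{lp17} states that $\tmix(1/4)$ is at least $\pi(\Omega_+)$ divided by four times this flow. Hence $\tmix(1/4)\ge e^{2cn}/16$.
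\end{proof}

The last theorem of this section is a counterpart for the SCA of the Hayes--Sinclair lower bound \cite{hs07} for the Glauber dynamics.

\begin{shaded}
\begin{thm}\label{thm:lower}
For all $L,\eta>0$ there are $c,n_0>0$ with the following property. If $n\ge n_0$, $q_x\equiv q$ with $\beta q\ge\eta$, and $\beta(|h_x|+\sum_y|J_{x,y}|)\le L$ for all $x$, then
\begin{align}
\tmix(1/4)\ge c\,e^{\beta q}\log n.
\end{align}
\end{thm}
\end{shaded}

\begin{proof}
Let $\delta=e^{-\beta q}$, and let $C$ denote constants that depend only on $L$ and $\eta$. The spin at $x$ flips with probability
\[
c_x(\bs)=\frac1{1+e^{\beta q+\beta\sigma_x\tilde h_x(\bs)}}\le e^L\delta.
\]

We first show that the chain remembers its initial state. Let $f_x(\bs)=\sigma_x$ and $\lambda_x=\Var_\pi(Pf_x)/\Var_\pi(f_x)$. Flipping both $\sigma_x$ and $\tau_x$ changes $\beta\tilde H$ by at most $2L$. So, under $\pi$, the conditional variance of $\sigma_x$ given the other spins is at least $e^{-2L}$. Flipping $\sigma_x$ changes $Pf_x=\tanh(\frac\beta2(\tilde h_x+q\sigma_x))$ by
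\[
\frac{2\sinh\beta q}{\cosh\beta q+\cosh\beta\tilde h_x}\ge2e^{-L}\tanh\frac\eta2
\]
in absolute value. Hence $\lambda_x\ge e^{-4L}\tanh^2\frac\eta2$. We also have $\Var_\pi f_x-\Var_\pi Pf_x=\mE_\pi[4c_x(1-c_x)]$, which gives $\lambda_x\ge1-4e^{3L}\delta$. Together these bounds imply $\lambda_x\ge e^{-C\delta}$. For even $t$, the spectral theorem and Jensen's inequality yield
\[
\Cov_\pi(f_x,P^tf_x)\ge\lambda_x^{t/2}\Var_\pi f_x\ge e^{-2L-C\delta t}.
\]
The left side is the mean of $\frac12(\sigma_x-\sigma'_x)(P^tf_x(\bs)-P^tf_x(\bs'))$ over independent samples $\bs,\bs'$ from $\pi$. Summing over $x$, we find fixed $\bs,\bs'$ for which $f=\frac12\sum_x(\sigma_x-\sigma_x')f_x$ satisfies
\begin{align}\label{eq:mean}
P^tf(\bs)-P^tf(\bs')\ge ne^{-2L-C\delta t}.
\end{align}

Next we bound the fluctuations of $f$. Let $\Lip$ denote the Lipschitz constant for the Hamming distance, so that $\Lip(f)\le2$. Flipping the spin at $x$ changes $c_y$ by at most $2\beta|J_{x,y}|e^L\delta$ for $y\ne x$. Coupling the updates vertex by vertex gives $\Lip(Pg)\le(1+2Le^L\delta)\Lip(g)$ for every function $g$. By the Efron--Stein inequality, the variance of $g$ after one step from any state is at most $ne^L\delta\Lip(g)^2$. Let $X_j$ be the chain at time $j$. Summing over the increments of the martingale $P^{t-j}f(X_j)$, $0\le j\le t$, we obtain, from any initial state,
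\begin{align}\label{eq:var}
\Var f(X_t)\le4ne^L\delta t\,(1+2Le^L\delta)^{2t}\le ne^{C\delta t}.
\end{align}

By \eqref{eq:mean}, \eqref{eq:var} and Chebyshev's inequality,
\[
\|P^t(\bs,\cdot)-P^t(\bs',\cdot)\|_{\rm TV}\ge1-\frac{8e^{4L+C\delta t}}n.
\]
For large $n$, this exceeds $1/2$ for all even $t\le(2C\delta)^{-1}\log n$. At such a time, one of the two laws is at distance more than $1/4$ from $\pi$.
\end{proof}

\section{Comparisons}\label{sec:comp}

Table~\ref{tab} compares the two ranges of $\beta$ for $\Delta=3$. The value $q=3/2$ is the uniform pinning that \cite{sca} prescribes for annealing the max-cut problem on a cubic graph. As $q\to\infty$, the range given by \eqref{eq:old} vanishes, whereas $\beta_\Delta(q)$ decreases to $\beta^{\rm G}_\Delta>0$.

\begin{table}[h]
\centering
\caption{Upper ends of the ranges of $\beta$ with logarithmic mixing over the class \eqref{eq:class}, for $\Delta=3$, to two decimals.}\label{tab}
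\begin{tabular}{lccccc}
\hline
$q$&$0$&$3/2$&$3$&$10$&$\to\infty$\\
\hline\hline
Condition \eqref{eq:old}&0.69&0.46&0.35&0.18&0\\
Exact threshold $\beta_3(q)$&1.10&0.70&0.62&0.55&0.55\\
\hline
\end{tabular}
\end{table}

The threshold $\beta_\Delta(q)$ describes the worst case for a given degree. The general bound \eqref{eq:general} can also use inhomogeneous weights, cancellations between signs, and the geometry of the graph.

\begin{shaded}
\begin{cor}\label{cor:general}
Let $q=\max_xq_x$. In each of the following cases, $\tmix(\vep)\le Ce^{\beta q}\log(2n/\vep)$ for all external fields.
\begin{enumerate}[(i)]
\item $\bar r\equiv\max_x\big(1+\tanh\frac{\beta q_x}2\big)\sum_y\tanh\frac{\beta|J_{x,y}|}2<1$, with $C=C(\bar r)$.
\item $\hat r\equiv(1+\tanh\frac{\beta q}2)\,\beta\|J\|<1$, with $C=C(\hat r)$.
\item $G$ is a subgraph of a $D$-dimensional torus of side at least 3, $|J_{x,y}|\le1$, and $\beta$ is below the critical point of the ferromagnetic Ising model on $\mathbb Z^D$, with $C=C(D,\beta)$.
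\end{enumerate}
\end{cor}
\end{shaded}

\begin{proof}
In each case we bound the quantities in \eqref{eq:kappa}.

(i) By Fisher's inequality \cite{f67}, $\av{z_iz_j}_{|K_s|,0}$ is at most the sum, over self-avoiding walks from $i$ to $j$, of the product of $\tanh|K_s|$ along the walk. Such a walk never uses two pinning edges in a row. An optional pinning edge followed by one other edge has total weight at most $\bar r$. A final optional pinning edge has total weight at most 2. Lemma~\ref{lmm:sign} thus gives $\chi(s)\le2/(1-\bar r)$. Moreover $\beta\|J\|\le R\le2\artanh\bar r$, by the superadditivity of $\artanh$.

(ii) Lemma~\ref{lmm:sign} gives $\chi(0)\le1+\theta$. Following \cite{bb19}, write $e^{sz\cdot Az/2}$ as a Gaussian integral, with $A$ as in \eqref{eq:A}. Then $\mu_{K_s,g}$ is a mixture of the measures $\mu_{K_0,g+(sA)^{1/2}y}$, and the negative log-density of $y$ has Hessian at least $(1-s\hat r)I$. The law of total variance and the Brascamp--Lieb inequality give
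\[
\chi(s)\le(1+\theta)+\frac{s\|A\|(1+\theta)^2}{1-s\hat r}=\frac{1+\theta}{1-s\hat r}.
\]
Hence $\kappa\ge(1-\hat r)e^{-\beta q}$. Also $R\le\beta\|J\|\sqrt n\le\sqrt n$.

(iii) Apply Lemma~\ref{lmm:sign}, raise the couplings to those of the homogeneous two-layer ferromagnet on the whole torus, and apply Lemma~\ref{lmm:cover} with the cover $\mathbb Z^D$. Sending the pinning to infinity increases all correlations and merges the two layers into one Ising model at inverse temperature $\beta$. So $\chi(s)$ is at most twice the susceptibility of that model, which is finite below the critical point \cite{abf87}. Finally, $\beta\|J\|\le R\le2D\beta$.
\end{proof}

\begin{rmk}
Case (i) contains condition \eqref{eq:old}. Indeed, if $r<1$ and $\theta_x=\tanh(\beta q_x/2)$, then $\bar r\le\max_x(1+\theta_x)(r-\theta_x)\le r$. The pinning, which enters \eqref{eq:old} as a summand close to 1, enters $\bar r$ only as a factor smaller than 2. Where \eqref{eq:old} does hold, the constant in \cite{sca} can be smaller than ours.
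\end{rmk}

\end{document}
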